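# A Universal Hedge Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an online algorithm can match the regret that Hedge would have suffered with the best learning rate in hindsight. This is the "Universal Hedge" problem of de Rooij, van Erven, Grünwald, and Koolen (2014). For $m$ experts we construct an algorithm whose regret is at most $1+\varepsilon$ times the regret of Hedge with learning rate $\eta$, plus a term of order $\frac{\ln m}{\eta}+\ln\ln(m+\eta)$. The guarantee holds simultaneously for all learning rates, horizons, and loss sequences. The best previous factor was polylogarithmic in $m$ and $1/\eta$. We prove that both parts of the additive term are necessary for any constant factor. We also prove that the strictest form of the problem has a negative answer: over $T$ rounds, a regret of at most $C$ times one plus the best regret of Hedge requires $C=\Omega(T^{1/4})$, even for two experts. If Hedge is instead charged its largest regret so far, a factor $O(\ln\ln m)$ is achievable for all $\eta\le1$, with no dependence on $\eta$ or $T$.

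## 1 Introduction

The Hedge algorithm (Littlestone and Warmuth, 1994; Freund and Schapire, 1997) predicts with a Gibbs distribution over $m$ experts. Its learning rate $\eta$ sets the trade-off between past loss and divergence from the uniform prior. Theory usually selects $\eta$ to minimize an upper bound on the regret (Cesa-Bianchi et al., 2007), or mixes over learning rates to the same effect (Koolen and van Erven, 2015). However, the actual regret $R_T^\eta$ of H․edge can be far below such bounds, and in applications much larger learning rates often do better (Devaine et al., 2013).

This led de Rooij et al. (2014) to ask for a *Universal Hedge* algorithm, whose regret is within a constant factor of $R_T^\eta$ for the best fixed $\eta\in(0,\infty]$. Their FlipFlop algorithm achieves a constant factor with respect to $\eta=\infty$, which is Follow the Leader, while retaining a worst-case bound. Banerjee et al. (2024) sharpened the constant in a guarantee of this type. The strongest result we know for a range of learning rates is due to Koolen et al. (2014). For any $\varepsilon>0$ their algorithm has regret
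$$O\left(\ln m\cdot\ln^{1+\varepsilon}(1/\eta)\cdot R_T^\eta\right)$$
for all $\eta$ between a conservative data-dependent value and $1$.

Three difficulties stand in the way of a constant factor:

- Copies of Hedge can be treated as experts in their own right, but in general this adds a term of order $\sqrt T$. The term dominates in exactly those cases where tuning is worthwhile.
- The regret is not quasiconvex in $\eta$, and it can change substantially when $\eta$ is multiplied by $1+1/\ln m$. An algorithm that gives a separate budget to each point of such a fine grid loses a factor equal to the size of the grid.
- A change of learning rate has a cost of its own, so an algorithm cannot move freely to the rate that currently looks best.

The corresponding batch problem was treated by Thiemann et al. (2017). They eliminate the posterior from their PAC-Bayes-$\lambda$ bound and study the remaining function of one trade-off parameter through the KL divergence and the variance of the Gibbs distribution. They also identify what breaks quasiconvexity of this function: one good hypothesis next to a very large number of mediocre ones. Hedge admits a similar reduction. The KL divergence shows that learning rates can be placed on a line, on which the cost of a change is at most the distance travelled. The variance determines how finely the line has to be discretized. Since the function may have many local minima, we maintain a distribution on the line, using an online counterpart of the PAC-Bayes-$\lambda$ inequality at every dyadic scale. The result is an algorithm with regret
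$$R_T\le(1+\varepsilon)R_T^\eta+O_\varepsilon\left(\frac{\ln m}{\eta}+\ln\ln(m+\eta)\right)\qquad\text{for all }T\text{ and all }\eta\in(0,\infty),$$
and $R_T\le(1+\varepsilon)R_T^\infty+O_\varepsilon(1)$. We then turn the configuration that breaks quasiconvexity into matching lower bounds on both additive terms.

Several other tools are borrowed. The decomposition of the regret through mixability gaps is taken from de Rooij et al. (2014), and Koolen et al. (2014) already used these gaps to compare learning rates. Exponential weights with switching costs were analyzed by Blum and Burch (2000). Recursive combination on a tree is familiar from metrical task systems (Bartal et al., 1997) and from chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015).

Section 2 reviews the setting, and Section 3 carries out the reduction to one dimension. Section 4 develops the inequality for combining learning rates. The algorithm is constructed in Section 5 and the lower bounds are proved in Section 6.

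## 2 A Brief Review of Prediction with Expert Advice

### Notations

Let $\mathcal H$ be a set of $m\ge2$ experts, let $\pi$ be the uniform distribution on $\mathcal H$, and let $c=1+\ln m$. In round $t$ an algorithm chooses a distribution $\rho_t$ on $\mathcal H$ as a function of past losses. It then observes a loss function $\ell_t:\mathcal H\to[0,1]$. We write $L_t=\ell_1+\dots+\ell_t$ and $L_t^*=\min_hL_t(h)$. The regret is
$$R_T=\sum_{t=1}^T\mathbb E_{\rho_t}[\ell_t]-L_T^*.$$
The expected regret of an algorithm with internal randomness is covered by replacing $\rho_t$ with its expectation.

### Gibbs Distributions

For $x:\mathcal H\to\mathbb R$ and $\eta\in(0,\infty)$, let $\rho^\eta[x]$ be the distribution proportional to $\pi(h)e^{-\eta x(h)}$. The variational formula of Donsker and Varadhan (1975), which is valid for any prior, states that
$$\min_\rho\left\{\mathbb E_\rho[x]+\frac{\mathrm{KL}(\rho\|\pi)}{\eta}\right\}=-\frac1\eta\ln\mathbb E_\pi\left[e^{-\eta x}\right],\tag{1}$$
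with the minimum attained at $\rho^\eta[x]$. We let $\rho^\infty[x]$ be uniform on the minimizers of $x$. Hedge with learning rate $\eta\in(0,\infty]$ plays $\rho_t^\eta=\rho^\eta[L_{t-1}]$, and $R_T^\eta$ denotes its regret.

### Mixability Gap

Let $M_t^\eta$ be the value of (1) at $x=L_t$, and let $M_t^\infty=L_t^*$. The mixability gap and its cumulative version are
$$\delta_t^\eta=\mathbb E_{\rho_t^\eta}[\ell_t]-\left(M_t^\eta-M_{t-1}^\eta\right),\qquad\Delta_T^\eta=\sum_{t=1}^T\delta_t^\eta.$$
The losses are nonnegative, so $M_t^\eta\ge M_{t-1}^\eta$. Substituting $\rho_t^\eta$ into the minimum that defines $M_t^\eta$ gives $M_t^\eta\le M_{t-1}^\eta+\mathbb E_{\rho_t^\eta}[\ell_t]$. Hence $\delta_t^\eta\in[0,1]$. Since $M_0^\eta=0$,
$$R_T^\eta=\Delta_T^\eta+\left(M_T^\eta-L_T^*\right),\tag{2}$$
and both terms are nonnegative.

## 3 The Regret as a One-Dimensional Function

We parametrize learning rates by $u=c/\eta\in[0,\infty)$, and write $M_t(u)$, $\delta_t(u)$, and $\Delta_T(u)$ for the quantities above. In particular, $M_t(0)=L_t^*$.

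**Lemma 1 (Dependence on the Trade-off Parameter).** *For every loss sequence and every $t$:*

*(a) The function $M_t(u)$ is nondecreasing, concave, and $1$-Lipschitz on $[0,\infty)$.*

*(b) If $0<u'\le u$, then $\delta_t(u')\le e^{c(u/u'-1)}\,\delta_t(u)$.*

**Proof.** By (1), $M_t(u)$ is the minimum over $\rho$ of the affine functions $\mathbb E_\rho[L_t]+u\,\mathrm{KL}(\rho\|\pi)/c$. Their slopes lie in $[0,1]$, which proves (a).

For (b), let $\eta=c/u$ and let $f(s)$ be the value of (1) at $x=L_{t-1}+s\ell_t$. Differentiation gives $f'(s)=\mathbb E_{\rho^\eta[x]}[\ell_t]$ and $f''(s)=-\eta\,\mathrm{Var}_{\rho^\eta[x]}[\ell_t]$. Since $\delta_t^\eta=f'(0)-f(1)+f(0)$, Taylor's formula yields
$$\delta_t^\eta=\eta\int_0^1(1-s)\,\mathrm{Var}_{\rho^\eta[L_{t-1}+s\ell_t]}[\ell_t]\,ds.\tag{3}$$
Let $\gamma=u/u'\ge1$, fix $x$, and put $\rho=\rho^\eta[x]$. We have $\rho(h)^\gamma\le\rho(h)$, and $\sum_h\rho(h)^\gamma\ge m^{1-\gamma}$ by Jensen's inequality. Therefore
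$$\rho^{\gamma\eta}[x](h)=\frac{\rho(h)^\gamma}{\sum_{h'}\rho(h')^\gamma}\le m^{\gamma-1}\rho(h).$$
The variance is the minimum over $y$ of $\mathbb E[(\ell_t-y)^2]$, so it grows by a factor of at most $m^{\gamma-1}$ when $\eta$ is replaced by $\gamma\eta$. By (3), $\delta_t^{\gamma\eta}\le\gamma m^{\gamma-1}\delta_t^\eta\le e^{c(\gamma-1)}\delta_t^\eta$. ∎

A comparison like (b) also underlies the grid of Koolen et al. (2014). We note for later use that (3) implies $\delta_t^\eta\le\eta/8$.

The factor $c$ in (b) is explained by the example with which Thiemann et al. (2017) exhibit two local minima. Suppose that one expert leads $m-1$ identical experts by $x>0$. Its weight is
$$w=\frac1{1+e^{\ln(m-1)-\eta x}}.\tag{4}$$
The variance in (3) is proportional to $w(1-w)$, which is appreciable only for $\eta x=\ln(m-1)\pm O(1)$. Small fluctuations of the lead around $x$ thus increase $\Delta_T^\eta$ mainly in a window of learning rates of relative width $1/\ln m$. The adversary chooses the location of the window by choosing $x$.

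## 4 An Online PAC-Bayes-$\lambda$ Inequality and its Recursive Application

We first isolate a property of Hedge that is preserved when several copies are combined.

Consider an algorithm started after round $t_0$, with access to all earlier losses, and let $\kappa\ge1$. We call it a *$\kappa$-tracker on $[u^-,u^+]$* if it computes numbers $N_t$ for $t\ge t_0$ and $g_t\in[0,1]$ for $t>t_0$, both depending only on $\ell_1,\dots,\ell_t$, such that
$$M_t(u^-)\le N_t\le M_t(u^+)\qquad\text{and}\qquad\mathbb E_{\rho_t}[\ell_t]\le N_t-N_{t-1}+\kappa g_t.$$
Its *cost* is $G_t=\sum_{t_0<s\le t}g_s$.

Hedge with parameter $u$ is a $1$-tracker on any interval containing $u$, with $N_t=M_t(u)$ and $g_t=\delta_t(u)$. A tracker remains a tracker when $\kappa$ or the interval is enlarged. For a $\kappa$-tracker on $[0,D]$, Lemma 1(a) gives $0\le N_t-L_t^*\le D$. Thus, for $t_0\le t'\le t$,
$$\sum_{t'<s\le t}\mathbb E_{\rho_s}[\ell_s]-\left(L_t^*-L_{t'}^*\right)\le\kappa G_t+D.\tag{5}$$
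We call the left hand side the regret on the interval $(t',t]$.

**Lemma 2 (Online PAC-Bayes-$\lambda$ Inequality).** *Take finitely many $\kappa$-trackers on a common interval of length $D$, started at the same time, with predictions $\rho_t^i$ and costs $G_t^i$. Let $p$ be a prior over them, let $\lambda\in(0,2)$, and define*
$$q_t(i)\propto p(i)e^{-\lambda G_{t-1}^i},\qquad\rho_t=\sum_iq_t(i)\rho_t^i.$$
*The resulting algorithm is a $\kappa'$-tracker on the same interval, with $\kappa'=\frac{\kappa+\lambda D}{1-\lambda/2}$. For every distribution $q$ its cost satisfies*
$$G_t\le\mathbb E_{i\sim q}\left[G_t^i\right]+\frac{\mathrm{KL}(q\|p)}{\lambda}.\tag{6}$$

We refer to this operation as *merging with rate $\lambda$*. The quantity that enters (5) is bounded by
$$\kappa'G_t\le(\kappa+\lambda D)\left(\frac{\mathbb E_{i\sim q}[G_t^i]}{1-\lambda/2}+\frac{\mathrm{KL}(q\|p)}{\lambda(1-\lambda/2)}\right).$$
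The second factor has the form of the PAC-Bayes-$\lambda$ bound. The term $\lambda D$ in the first factor pays for moving between learning rates.

**Proof.** Define
$$N_t=\sum_iq_{t+1}(i)N_t^i,\qquad g_t=-\frac1\lambda\ln\sum_iq_t(i)e^{-\lambda g_t^i},\qquad\bar g_t=\sum_iq_t(i)g_t^i.$$
Then $N_t$ lies in the required range and $g_t\in[0,1]$. The costs telescope to $G_t=-\frac1\lambda\ln\sum_ip(i)e^{-\lambda G_t^i}$, so (6) follows from (1).

Averaging the inequalities of the individual trackers gives
$$\mathbb E_{\rho_t}[\ell_t]\le N_t-N_{t-1}+\kappa\bar g_t+\sum_i\left(q_t(i)-q_{t+1}(i)\right)N_t^i.$$
We have $q_{t+1}(i)\ge q_t(i)e^{-\lambda g_t^i}\ge q_t(i)(1-\lambda g_t^i)$. Hence the total variation distance between $q_t$ and $q_{t+1}$ is at most $\lambda\bar g_t$. By Lemma 1(a), the numbers $N_t^i$ lie in an interval of length at most $D$. The last sum is therefore at most $\lambda D\bar g_t$.

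Finally, $e^{-\lambda y}\le1-\lambda(1-\lambda/2)y$ for $y\in[0,1]$, and $-\ln z\ge1-z$. These give $g_t\ge(1-\lambda/2)\bar g_t$, and so $(\kappa+\lambda D)\bar g_t\le\kappa'g_t$. ∎

A single merge of a set $U\subset[0,D]$ of parameters needs $\lambda$ of order $1/D$ to keep $\kappa'$ bounded. It then has an overhead of order $D\ln|U|$. Nearby parameters can be merged with a larger rate, and this turns the product into a sum.

**Lemma 3 (Merging Along the Line).** *Let $s\ge0$ be an integer, let $U\subset[0,2^s)$ be finite and nonempty, and let $\alpha\in(0,1]$. For every $t_0$ there is an $e^{9\alpha}$-tracker on $[0,2^s]$ with*
$$G_t\le\min_{u\in U}\left(\Delta_t(u)-\Delta_{t_0}(u)\right)+\frac{3\cdot2^s+\ln|U|}{\alpha}.$$

**Proof.** We build a tracker for every dyadic interval $[i2^k,(i+1)2^k)$, $0\le k\le s$, that meets $U$. All priors are uniform. For $k=0$ we merge the copies of Hedge whose parameters lie in the interval. For $k\ge1$ we merge the one or two trackers of its halves. The rate at level $k$ is $\lambda_k=\alpha_k/2^k$, where
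$$\alpha_0=\alpha,\qquad\alpha_k=\alpha\,2^{(k-s)/2}\quad\text{for }1\le k\le s.$$

Since $\lambda_k\le\alpha_k\le1$, a merge at level $k$ multiplies $\kappa$ by at most
$$\frac{1+\alpha_k}{1-\alpha_k/2}\le(1+\alpha_k)^2\le e^{2\alpha_k}.$$
We have $2\sum_k\alpha_k\le2(3+\sqrt2)\alpha\le9\alpha$, which gives the stated value of $\kappa$.

Now fix $u\in U$ and apply (6) with a point mass at each interval containing $u$. The accumulated overhead is at most
$$\frac{\ln|U|}{\alpha}+\sum_{k=1}^s\frac{\ln2}{\lambda_k}=\frac{\ln|U|}{\alpha}+\frac{\ln2}{\alpha}\sum_{k=1}^s2^{(k+s)/2}\le\frac{\ln|U|+(2+\sqrt2)(\ln2)\,2^s}{\alpha}.$$
The claim follows because $(2+\sqrt2)\ln2<3$. ∎

## 5 Construction of a Universal Hedge Algorithm

To cover the whole half-line we enlarge the interval whenever the accumulated cost is large enough to pay for it.

Fix $\alpha\in(0,1/20]$ and a list of distinct nonnegative parameters $u_1=0,u_2,u_3,\dots$. The algorithm runs in phases $s=0,1,2,\dots$. In phase $s$ it follows a newly started tracker from Lemma 3 for the finite set
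$$U_s=\left\{u_j:\ u_j<2^s,\ \log_2j\le2^s\right\}.$$
The phase ends with the first round in which the cost of this tracker reaches $4\cdot2^s/\alpha^2$. Only the merging weights are reset between phases. The copies of Hedge always use the entire history.

**Theorem 4 (A List of Learning Rates).** *For every loss sequence, and for all $T$ and $j$,*
$$R_T\le e^{13\alpha}\Delta_T(u_j)+\frac{21\left(1+u_j+\log_2j\right)}{\alpha^2}.$$

**Proof.** Let round $T$ belong to phase $S$. Let $G^{(s)}$ be the cost incurred in phase $s$ up to round $T$, and let $G=\sum_{s\le S}G^{(s)}$. The phases before $S$ are complete, so $G\ge4(2^S-1)/\alpha^2$. Consequently,
$$\sum_{s\le S}2^s=2(2^S-1)+1\le\frac{\alpha^2G}2+1.\tag{7}$$
Summing (5) over the phases gives
$$R_T\le e^{9\alpha}G+\sum_{s\le S}2^s\le e^{10\alpha}G+1.\tag{8}$$

Let $D=1+u_j+\log_2j$. Every phase satisfies $G^{(s)}\le4\cdot2^s/\alpha^2+1\le5\cdot2^s/\alpha^2$. Thus the phases with $2^s<D$ contribute at most $10D/\alpha^2$ to $G$.

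If $2^s\ge D$, then $u_j\in U_s$ and $\ln|U_s|\le2^s$. By Lemma 3, $G^{(s)}$ is then at most the increase of $\Delta_t(u_j)$ during the phase plus $4\cdot2^s/\alpha$. Together with (7) this yields
$$G\le\Delta_T(u_j)+\frac{10D}{\alpha^2}+2\alpha G+\frac4\alpha.$$
We solve for $G$, use $1/(1-2\alpha)\le e^{3\alpha}$, and substitute into (8):
$$R_T\le e^{13\alpha}\left(\Delta_T(u_j)+\frac{10D+4\alpha}{\alpha^2}\right)+1.$$
Since $e^{13\alpha}\le2$, $4\alpha\le1/5$, and $D\ge1$, the theorem follows. ∎

Theorem 4 does not rely on the particular form of the KL divergence, and Appendix B extends it to other regularizers. For Hedge, Lemma 1(b) lets us pass from a list to all learning rates.

**Theorem 5 (Universal Hedge).** *For every $\varepsilon\in(0,1]$ there is an algorithm such that, for every loss sequence, every $T$, and every $\eta\in(0,\infty)$,*
$$R_T\le(1+\varepsilon)R_T^\eta+\frac{10^4}{\varepsilon^2}\left(\frac c\eta+\log_2\left(8+\frac{168\,c}{\varepsilon}\left|\ln\frac\eta c\right|\right)\right),\tag{9}$$
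*and also $R_T\le(1+\varepsilon)R_T^\infty+10^4/\varepsilon^2$. Inequality (9) remains true with $\Delta_T^\eta$ in place of $R_T^\eta$.*

**Proof.** Let $\alpha=\varepsilon/21$ and $\gamma=1+\alpha/c$. We apply Theorem 4 to the list
$$0,\ 1,\ \gamma,\ \gamma^{-1},\ \gamma^2,\ \gamma^{-2},\ \dots$$
Given $u=c/\eta$, choose the integer $k$ with $\gamma^k\le u<\gamma^{k+1}$. Lemma 1(b) gives $\Delta_T(\gamma^k)\le e^\alpha\Delta_T^\eta$. Since $\ln\gamma\ge\alpha/(2c)$, the position of $\gamma^k$ in the list satisfies
$$j\le2|k|+2\le4+\frac{4c}{\alpha}|\ln u|.$$
We have $e^{14\alpha}=e^{2\varepsilon/3}\le1+\varepsilon$ and $21/\alpha^2\le10^4/\varepsilon^2$. This proves (9) with $\Delta_T^\eta$, and $\Delta_T^\eta\le R_T^\eta$ by (2). For $\eta=\infty$ take $j=1$. ∎

For fixed $\varepsilon$ the additive term in (9) is $O\left(\frac{\ln m}\eta+\ln\ln(m+\eta)\right)$. For $\eta\le1$ it is $O\left(\frac{\ln m}\eta\right)$, the order of the complexity term in the usual bound for Hedge itself. Since $\Delta_T^\eta\le\eta T/8$, the algorithm also has worst-case regret $O(\sqrt{T\ln m})$.

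The additive term can often be absorbed into the factor. This is so whenever Hedge ends up giving appreciable weight to the best expert.

**Corollary 6.** *Let $\varepsilon=1$. There is an absolute constant $C$ such that $R_T\le C\,R_T^\eta$ for every $\eta\le1$ that satisfies either $\max_h\rho_{T+1}^\eta(h)\ge m^{-1/2}$ or $\eta R_T\ge C\ln m$.*

**Proof.** Theorem 5 gives $R_T\le2R_T^\eta+C_0\frac{\ln m}\eta$ for an absolute constant $C_0$. Under the first condition, (1) and (2) give
$$R_T^\eta\ge M_T^\eta-L_T^*=\frac1\eta\ln\left(m\max_h\rho_{T+1}^\eta(h)\right)\ge\frac{\ln m}{2\eta}.$$
Under the second condition with $C\ge2C_0$, the additive term is at most $R_T/2$. In both cases $C=4+2C_0$ suffices. ∎

The sets $U_s$ grow quickly, because they must eventually cover arbitrarily large learning rates. If only $\eta\le\eta_{\max}$ and $\eta=\infty$ are of interest, the positive parameters below $c/(\gamma\eta_{\max})$ can be removed from the list. By (7) we have $2^S\le T+1$, so the algorithm then maintains $O\left(\varepsilon^{-1}\ln m\cdot\ln(2+T\eta_{\max})\right)$ copies of Hedge.

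The second term in (2) can be large at one time and vanish later. If Hedge is held responsible for its largest regret so far, the dependence on $\eta$ disappears.

**Theorem 7 (Peak Regret).** *Let $c'=1+\ln(1+\ln m)$. There are an absolute constant $C$ and an algorithm such that, for every loss sequence, every $T$, and every $\eta\in(0,1]\cup\{\infty\}$,*
$$R_T\le C\,c'\left(\max_{t\le T}R_t^\eta+c'\right).$$

The proof is given in Appendix A.

## 6 Lower Bounds

In this section we show that the additive term in Theorem 5 cannot be improved. As in Cover (1965), the losses are driven by fair random walks, on which no algorithm has an advantage in expectation.

### Small Learning Rates

The first construction sets Follow the Leader against a nearly uniform average. A related tension between the best expert and the average was studied by Even-Dar et al. (2008).

Let $v(h)=1$ for one expert, $v(h)=-1$ for another, and $v(h)=0$ for the remaining $m-2$. Let
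$$\ell_t(h)=\tfrac12-v(h)\xi_t,\qquad x_t=\xi_1+\dots+\xi_t,$$
where the $\xi_t$ are independent and uniform on $\{-\sigma,\sigma\}$, with $\sigma\le1/2$. For any algorithm,
$$R_t=|x_t|-\sum_{s\le t}\mathbb E_{\rho_s}[v]\,\xi_s,\tag{10}$$
and the sum is a martingale with bounded increments. By (10), the regret of Follow the Leader increases by $\sigma$ whenever the walk leaves zero, and otherwise it does not change.

For integers $k,n\ge1$, let $\tau$ be the first time at which the walk either returns to zero for the $k$-th time or reaches $\pm n\sigma$. Let $p$ be the probability of the second outcome. Each excursion reaches $\pm n\sigma$ with probability $1/n$. Together with optional stopping for $x_t^2-\sigma^2t$, this gives
$$p=1-\left(1-\frac1n\right)^k\le\frac kn,\qquad\mathbb E[\tau]=pn^2.\tag{11}$$

**Theorem 8.** *Let $m\ge2$, $C\ge1$, and $\eta\in(0,\infty)$. Suppose that an algorithm satisfies $R_T\le C\min\{R_T^\eta,R_T^\infty\}+a$ for all $T$ and all loss sequences. Then*
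$$a\ge\frac{\ln m}{80\,C^2\eta}.$$

**Proof.** Let $X=\frac{\ln m}{4C\eta}$, $n=k\lceil4C\rceil$, and $\sigma=X/n$, with $k$ large enough that $\sigma\le1/2$. By (10) and optional stopping, $\mathbb E[R_\tau]=pX$.

Up to time $\tau$, each Gibbs distribution in (3) is proportional to $e^{\eta yv(h)}$ for some $|y|\le X$. Under such a distribution,
$$\mathrm{Var}[\ell_t]\le\sigma^2\,\mathbb E[v^2]=\frac{2\sigma^2\cosh(\eta y)}{m-2+2\cosh(\eta y)}\le\frac{2\sigma^2e^{\eta X}}m\le\frac{2\sigma^2}{\sqrt m}.$$
Thus $\delta_t^\eta\le\eta\sigma^2/\sqrt m$. If $x_\tau=0$, all experts are tied, and (2) gives $R_\tau^\eta=\Delta_\tau^\eta\le\tau\eta\sigma^2/\sqrt m$. If $|x_\tau|=X$, we use $R_\tau^\infty\le k\sigma$ instead. Taking expectations in the assumed guarantee and using (11),
$$pX\le a+pCk\sigma+\frac{C\eta\sigma^2\,\mathbb E[\tau]}{\sqrt m}=a+pX\left(\frac{Ck}n+\frac{\ln m}{4\sqrt m}\right)\le a+\frac{pX}2.$$
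Finally, $p\ge1-e^{-k/n}\ge\frac k{2n}\ge\frac1{10C}$, and so $a\ge X/(20C)$. ∎

The same walk rules out the strictest form of Universal Hedge, even when the horizon is known and the factor may grow polylogarithmically with it.

**Theorem 9.** *Fix $m\ge2$, $T\ge1$, and $C\ge1$. Suppose that an algorithm satisfies*
$$R_T\le C\left(1+\inf_{\eta\in(0,\infty]}R_T^\eta\right)$$
*for all loss sequences of length $T$. Then $C>T^{1/4}/10$.*

**Proof.** Take $\sigma=1/2$ and $k=\lceil6C\rceil\le7C$, and set $\xi_t=0$ after the $k$-th return to zero. Let $q$ be the probability that this return has not occurred by round $T$. Using (11) with $n=\lceil\sqrt T\rceil$ and Markov's inequality,
$$q\le p+\frac{\mathbb E[\tau]}T\le\frac kn+\frac{kn}T\le\frac{3k}{\sqrt T}.$$
By (10) all algorithms have the same expected regret, so $\mathbb E[R_T]=\mathbb E[R_T^\infty]\ge(1-q)k/2$.

If the $k$-th return has occurred, then $R_T^\eta=\Delta_T^\eta\le\eta T/8$, and the infimum over $\eta$ is zero. Otherwise the infimum is at most $R_T^\infty\le k/2$. Hence
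$$(1-q)\frac k2\le C+qC\frac k2.$$
If $C\le T^{1/4}/10$, then $q\le qC\le21C^2/\sqrt T<1/4$. The last display then gives $k/4\le C$, contradicting $k\ge6C$. ∎

### Large Learning Rates

The second construction uses the narrow transition in (4) to run a binary search over learning rates.

**Theorem 10.** *Let $C\ge1$ and $m\ge1+(40C)^2$. Put $b=\ln(m-1)$ and $\eta_0=40Cb$, and let $\eta_{\max}>\eta_0$. Suppose that an algorithm satisfies $R_T\le CR_T^\eta+a$ for all $\eta\in[\eta_0,\eta_{\max}]$, all $T$, and all loss sequences. Then*
$$a\ge\frac18\left\lfloor\log_2\frac{b\ln(\eta_{\max}/\eta_0)}{4\ln(40C)}\right\rfloor.$$

**Proof.** Denote the integer in the statement by $k$. Zero losses show that $a\ge0$, so we may assume $k\ge1$. Let $z=\ln(40C)$, so that $b\ge2z$, and let $r=\frac{b+z}{b-z}$. Since $\ln r\le4z/b$, the $2^k$ candidates $\eta_i=\eta_0r^i$, $0\le i<2^k$, lie in $[\eta_0,\eta_{\max}]$.

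One expert $h^*$ has loss $(1-\xi_t)/2$, and all others have loss $(1+\xi_t)/2$. The lead of $h^*$ is $x_t=\xi_1+\dots+\xi_t$. An algorithm that gives weight $w$ to $h^*$ in round $t$ has
$$R_t-R_{t-1}=\frac{|x_t|-|x_{t-1}|}2-\left(w-\frac12\right)\xi_t.\tag{12}$$

The sequence consists of $k$ stages, after which $\xi_t=0$. Each stage starts at $x=0$ with a block of consecutive surviving candidates, initially all of them. Let $\eta_i$ be the largest candidate in the lower half of the block, and let
$$y=\frac{b-z}{\eta_i}=\frac{b+z}{\eta_{i+1}}\le\frac1{40C}.$$
The stage has three parts.

1. Take one step $\xi=y$.
2. Take one step $\xi=\pm1/2$ with a fair sign. The upper half of the block survives if the sign is positive, and the lower half survives otherwise.
3. Let $\sigma\in[3/8,5/8]$ be the current value of $|x|$. Take fair steps $\pm\sigma$ until $x=0$.

We first bound the regret of the algorithm from below using (12). In part 1 the increment is $(1-w)y\ge0$. In part 2 it is $(1-w)/2$ or $w/2-y$, according to the sign, so its conditional mean is $1/4-y/2\ge3/16$. In part 3 each increment is $(1-w)\xi_t$ if $x_{t-1}>0$ and $-w\xi_t$ if $x_{t-1}<0$, and has conditional mean zero. Thus $\mathbb E[R_T]$ is at least $3/16$ times the expected number of executions of part 2 by round $T$. By recurrence of the random walk,
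$$\liminf_{T\to\infty}\mathbb E[R_T]\ge\frac{3k}{16}.$$

Now let $\hat\eta$ be the smallest candidate surviving at round $T$. We bound its regret in each stage.

- Part 1 contributes at most $y\le1/(40C)$.
- By (4), at lead $y$ the lower half of the block has $w\le e^{-z}$ and the upper half has $1-w\le e^{-z}$. So part 2 contributes at most $e^{-z}/2$ for a survivor.
- In part 3, a step taken from $|x|=j\sigma$ contributes at most the weight of the trailing experts. For every candidate this weight is at most $e^{b-\eta_0j\sigma}\le e^{-14bj}$. A simple random walk started at $1$ and stopped at $0$ visits each $j\ge1$ twice in expectation. The expected contribution is therefore at most $2\sum_{j\ge1}e^{-14bj}\le e^{-z}/2$.

Hence $\mathbb E[R_T^{\hat\eta}]\le k/(20C)$ for every $T$. The assumed guarantee holds for each realization, so $a\ge\frac{3k}{16}-\frac k{20}\ge\frac k8$. ∎

**Corollary 11 (Optimal Additive Term).** *Fix $C>1$, and let $m$ be sufficiently large in terms of $C$. Let $0<\eta_{\min}\le\eta_0$ and $2\eta_0\le\eta_{\max}<\infty$, with $\eta_0$ as in Theorem 10. Consider the values of $a$ for which some algorithm guarantees $R_T\le CR_T^\eta+a$ for all $\eta\in[\eta_{\min},\eta_{\max}]\cup\{\infty\}$, all $T$, and all loss sequences. Their infimum is*
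$$\Theta_C\left(\frac{\ln m}{\eta_{\min}}+\ln\ln(m+\eta_{\max})\right).$$

**Proof.** The upper bound is Theorem 5 with $\varepsilon=\min\{1,C-1\}$. Theorem 8 gives the first term of the lower bound. For large $m$ we have
$$\ln(m+\eta_{\max})\le3b+\ln(\eta_{\max}/\eta_0)\le6b\ln(\eta_{\max}/\eta_0),$$
so Theorem 10 gives the second. ∎

## 7 Conclusion

We have determined in what sense the best learning rate of Hedge can be matched online. Any factor above one is achievable for all learning rates at once, at an additive price of order $\frac{\ln m}\eta+\ln\ln(m+\eta)$, and neither part of this price can be reduced by more than a constant factor. A guarantee of the form $C(1+\inf_\eta R_T^\eta)$ requires a factor polynomial in the horizon. Against the peak regret of Hedge with $\eta\le1$, a factor $O(\ln\ln m)$ suffices.

We have made no attempt to optimize the numerical constants, which are large, and we have not evaluated the algorithms experimentally. We do not know whether the dependence on $\varepsilon$ in Theorem 5 or the dependence on $m$ in Theorem 7 is optimal.

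## Appendix A. Proof of Theorem 7

The algorithm runs in phases with a parameter $D$. The parameter starts at the smallest power of two that is at least $c'$, and it doubles after each phase. Let $\gamma=1+1/c$ and $\alpha=1/20$.

### A.1 A Pool of Algorithms

At the beginning of a phase we start the following algorithms.

1. The tracker of Lemma 3 on $[0,D]$ for the set $\left(\{0\}\cup\{c\gamma^i:i\ge0\}\right)\cap[0,D)$.
2. For every $V\in\{D,2D,4D,\dots\}$ with $V\le2cmD$, the construction of Lemma 3 for the set $\{V\gamma^i:i\ge0\}\cap[V,2V)$. Here the copy of Hedge with parameter $u$ is assigned to dyadic subintervals of $[0,D)$ according to its *position* $D(u-V)/V$.
3. The algorithm that always plays $\pi$.

The pool has $n=O(c)$ members. Each set above has at most $2c(1+\ln D)$ elements, so the logarithm of its size is at most $2D$.

Let $\eta\in(0,1]\cup\{\infty\}$, and suppose that $R_t^\eta\le D$ for all $t\le t_1$. We claim that some member of the pool has regret at most $A=208D$ on every interval of rounds between the start of the phase and $t_1$.

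Let $u=c/\eta\in\{0\}\cup[c,\infty)$ and $B_t(u)=M_t(u)-L_t^*$. By (2), both $\Delta_t(u)$ and $B_t(u)$ are at most $D$ for $t\le t_1$. There are three cases.

*Case $u<D$.* By Lemma 1(b), the first set contains a point $u'$ with $\Delta_t(u')\le eD$. By Lemma 3, the cost of the first member is at most $eD+5D/\alpha\le103D$. Since $e^{9\alpha}\le2$, inequality (5) bounds its regret on any interval by $207D$.

*Case $D\le u\le2cmD$.* Choose $V$ with $V\le u<2V$. The function $B_t$ is concave and nondecreasing, with $B_t(0)=0$ and $B_t(V)\le D$. Its slope on $[V,2V]$ is therefore at most $D/V$. Thus, for $t\le t_1$, $M_t$ is a nondecreasing $1$-Lipschitz function of the position. This is the only property of the parametrization used in Lemmas 2 and 3, so the corresponding member again has cost at most $103D$. Now $0\le N_t-L_t^*\le B_t(2V)\le2D$, and its regret on any interval is at most $208D$.

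*Case $u>2cmD$.* Let $\theta=1/\eta>2mD$ and $x(h)=L_t(h)-L_t^*$. Then
$$D\ge B_t(u)=-\theta\ln\mathbb E_\pi\left[e^{-x/\theta}\right]\ge\theta\,\mathbb E_\pi\left[1-e^{-x/\theta}\right]\ge\tfrac12\,\mathbb E_\pi\left[\min\{x,\theta\}\right].$$
If $x(h)\ge\theta$ for some $h$, the right hand side would be at least $\theta/(2m)>D$. Hence $x(h)<\theta$ for all $h$, and $0\le\mathbb E_\pi[x]\le2D$. The quantity $\mathbb E_\pi[x]$ is the regret of $\pi$ after round $t$, so the regret of $\pi$ on any interval is at most $2D$. This proves the claim.

### A.2 Averaging the Pool

For each member $i$, set $r^i=0$ at the start of the phase and update
$$r_t^i=\max\left\{0,\ r_{t-1}^i+\mathbb E_{\rho_t^i}[\ell_t]-\left(L_t^*-L_{t-1}^*\right)\right\}.$$
This is the largest regret of member $i$ on an interval of the phase ending at $t$, and it grows by at most one per round. A member is discarded as soon as $r_t^i>A$. The algorithm plays the unweighted average of the remaining members, and the phase ends when none remain.

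Let $\bar r_t$ be the average of $r_t^i$ over the members that remain after round $t$, or zero if there are none. Suppose that $k$ members remain before round $t$ and $k'$ remain after it. The increment of the regret in this round is at most the average of $r_t^i-r_{t-1}^i$ over the $k$ members. Since $0\le r_t^i\le A+1$ for these members, this average is at most
$$\bar r_t-\bar r_{t-1}+(A+1)\frac{k-k'}k.$$
The fractions $(k-k')/k$ sum to at most $1+\ln n$ over the phase. Hence the regret on any initial part of the phase is at most $(A+1)(2+\ln n)=O(c'D)$.

By the claim in A.1, a phase with parameter $D$ can end by round $T$ only if $\max_{t\le T}R_t^\eta>D$. The phase containing round $T$ therefore has $D\le2\max\{c',\max_{t\le T}R_t^\eta\}$. Summing the geometric series over the phases completes the proof. ∎

## Appendix B. Extension to Other Regularizers

Let $W\subset\mathbb R^d$ be compact and convex, and let the losses $\ell_t$ be affine functions from $W$ to $[0,1]$. Let $\Psi:W\to[0,1]$ be continuous, with minimum zero. Follow the Regularized Leader with parameter $u\ge0$ plays a minimizer $w_t^u$ of $L_{t-1}+u\Psi$. Define
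$$M_t(u)=\min_{w\in W}\left\{L_t(w)+u\Psi(w)\right\},\qquad\delta_t(u)=\ell_t(w_t^u)-M_t(u)+M_{t-1}(u).$$
The argument of Section 2 gives $\delta_t(u)\in[0,1]$ and the decomposition (2). In particular, $\Delta_T(u)$ is at most the regret $R_T(u)$ of this algorithm. Lemma 1(a) holds because $M_t$ is again a minimum of affine functions of $u$ with slopes in $[0,1]$.

The proofs of Lemmas 2 and 3 and Theorem 4 use only these facts and the ability to average predictions. Hence, for any list $u_1=0,u_2,\dots$ and any $\alpha\in(0,1/20]$, a single algorithm satisfies
$$R_T\le e^{13\alpha}R_T(u_j)+\frac{21\left(1+u_j+\log_2j\right)}{\alpha^2}$$
for all $j$, all $T$, and all loss sequences.
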